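# Why Does Finetuning Solve Downstream Tasks? An Analysis of Pretrained Weights under Generic Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Finetuning is the standard way to adapt a pretrained language model, but it is hard to analyze because little is known about pretrained weights. We study it in the framework of Wei, Xie and Ma, where text comes from a latent variable model and the task is a function of the latent posterior. We replace their conditions on the generative model by one requirement: the prior over the latent variable is generic. We show the following.

1. For every generative model, every smooth architecture and almost every prior, *every* weight vector that computes the exact language model has gradient features that linearly encode the whole posterior.
2. For wide networks pretrained near the optimum of a regularized next-token loss, a quantitative version holds for arbitrary text distributions, with polynomial width, corpus size and number of labels.
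3. If one-way functions exist, there are tasks that this finetuning procedure solves and that no efficient black-box use of an essentially exact language model solves.

The main tool for the second result bounds the finetuning error by the second derivative of the excess pretraining loss with respect to the class proportion.

## 1 Introduction

A language model is pretrained without labels, yet a small change to its weights often turns it into an accurate classifier. In many cases the change is described well by a linear model on the gradients of the pretrained network [13]. It is not clear why the label should be a linear function of these gradients.

Wei, Xie and Ma [24] connect pretraining and downstream tasks through a latent variable model of text. For Hidden Markov Models (HMMs) and a memory-augmented variant, they prove that head tuning and prompt tuning recover linear functions of the latent posterior. They assume exact conditional probabilities and rank conditions on the emissions. They leave two questions open: whether similar theorems hold for other generative models, and how to analyze finetuning. They call the second a major open question, since it requires looking inside the network.

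Our starting point is that a generic prior has to be stored somewhere. It cannot be built into the architecture, so it must be stored in the weights, and some direction in weight space must change it. The derivative of the log-likelihood in that direction is a linear function of the posterior. We make this argument rigorous in two settings.

First, we keep the abstraction of [24] that the pretrained model is exact (Section 3). For almost every prior, the posterior is then an affine function of the gradient features (Theorem 3.1), and gradient descent on the network solves every downstream task (Corollary 3.2). The generative model, the smooth architecture and the pretraining algorithm are arbitrary. There may be far more latent states than tokens.

Second, we allow pretraining error (Section 4). A small loss is no longer enough, because a network could store a rounded prior in saturated units that have no gradient. We show that regularized pretraining of a wide network prevents this. Suppose the class proportion in the corpus is uncertain at scale $\sigma$, the regularized excess loss is at most $\varepsilon$, the regularization strength is $\lambda$, and each branch of the network is bounded by $B$. Then finetuning learns the class posterior with error of order

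$$\big(\varepsilon/\sigma^2+\sqrt{\varepsilon}+B^2\varepsilon^2/\lambda\big)^{1/2}$$

(Theorem 4.3). The two class-conditional text distributions need no rank, mixing, separation or minimum-probability condition. A perturbation of the prior that is independent of the task handles all tasks at once (Theorem 4.4).

In summary, we answer both questions of [24] for exact models with generic priors, and we prove a polynomial version for imperfect wide networks. Section 5 shows that the weights are necessary: neither the same network before pretraining nor the outputs of the language model give the same guarantee. We do not bound the running time of pretraining.

### 1.1 Related works

The guarantees of Saunshi et al. [21], Lee et al. [12] and Wei et al. [24] use the outputs of a frozen model. The first assumes that the task is linear in the next-token probabilities, and the other two derive recovery from rank conditions. Later work proves universality of prompts for constructed or random transformers [7, 23], without reference to a pretraining distribution.

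The closest idea to ours is the Fisher kernel. Jaakkola and Haussler [8] and Tsuda et al. [22] observed that the gradient of a log-likelihood linearly contains the class posterior when the model is parameterized so that the class prior can be varied. That property is their hypothesis. We prove it for an unstructured, possibly singular network at every exact weight vector, and we prove an approximate form for networks with pretraining error.

Malladi et al. [13] show empirically that finetuning often behaves like a kernel method. Their theory assumes that the infinitely wide pretrained network already solves the task with a prompt. Rahimi Afzal et al. [19] also analyze finetuning through its linearization. Other analyses treat linear networks [10] or transfer between supervised tasks at infinite width [11]. To our knowledge, no earlier result derives from the language modeling objective that the gradient features contain the latent posterior.

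Our wide networks follow the entropy-regularized mean-field model [4, 14, 17], and our passage to finite width uses the convexity argument of Nitanda [16]. Differentiating a free energy and averaging over a small perturbation is a familiar technique in information theory and statistical physics [6, 15]. Here the perturbed quantity is the composition of the corpus.

## 2 Formulations and notations

Let $\mathcal X$ be a vocabulary of size $d\ge2$.

**Data distribution.** A latent variable $H\in[n]$ has a prior $\pi$ with positive entries. Given $H=h$, the text $X$ has an arbitrary law $P^{(h)}$ on finite sequences. The pretraining distribution is $P_\pi=\sum_h\pi_hP^{(h)}$, and its support $\mathcal S$ does not depend on $\pi$. For example, $H$ can be the initial state of an HMM, a memory cell of a memory-augmented HMM, or the root symbol of a probabilistic grammar.

**Downstream tasks.** Write $P_\pi[H\mid x]\in\mathbb R^n$ for the posterior. As in [24], a task is
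$$F^\star(x)=\mathbb 1\big(\mu^\top P_\pi[H\mid x]\ge0\big),\qquad \mu\in\mathbb R^n. \tag{2.1}$$

**Pretrained model.** A network with weights $\theta$ in an open set $\Theta\subseteq\mathbb R^D$ gives each text a score $S_\theta(x)$. The architecture is *smooth* if $S_\theta(x)$ is $C^\infty$ in $\theta$ for every $x\in\mathcal S$. The weights are *exact for $\pi$* if $S_\theta-\log P_\pi$ is constant on $\mathcal S$.

For a causal model, the score is the log-likelihood. For a masked model with outputs $G_{\theta,i}$, we assume $\mathcal S=\mathcal X^T$, fix a token $o$, and set
$$S_\theta(x)=\sum_{i=1}^T\log\frac{G_{\theta,i}(x^{(i)})_{x_i}}{G_{\theta,i}(x^{(i)})_{o}},\qquad x^{(i)}=(x_1,\dots,x_i,o,\dots,o).$$
If the outputs are the true conditionals, the $i$-th ratio is $P_\pi(x^{(i)})/P_\pi(x^{(i-1)})$. The sum then telescopes [3], so $\theta$ is exact in our sense.

**Finetuning.** We train an update $w$ and a bias $b$, both starting at zero, and predict from
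$$s_\kappa(x)=b+\frac{S_{\theta+\kappa w}(x)-S_\theta(x)}{\kappa}. \tag{2.2}$$
This log-likelihood ratio is the readout used in direct preference optimization [18]. The limit $s_0(x)=b+w^\top\nabla_\theta S_\theta(x)$ is *linearized finetuning*.

**Notations.** We write $\mathrm{Ent}$ for Shannon entropy and $\mathrm{clip}$ for projection onto $[0,1]$. The symbol $\lesssim$ hides only absolute constants.

## 3 Analysis for exact language models

**Theorem 3.1.** *Fix any laws $P^{(1)},\dots,P^{(n)}$ and any smooth architecture. For Lebesgue-almost every prior $\pi$ and every $\theta$ that is exact for $\pi$, there are $M\in\mathbb R^{D\times n}$ and $b_0\in\mathbb R^n$ such that*
$$P_\pi[H\mid x]=M^\top\nabla_\theta S_\theta(x)+b_0\qquad\text{for all }x\in\mathcal S.$$

The exceptional set is fixed before $\theta$ is chosen. The theorem therefore covers weights selected by any algorithm, including an adversary who knows $\pi$ and the task. The update for task $\mu$ is $M\mu$, so all tasks are solved in one subspace of dimension at most $n$, and updates for different tasks add.

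**Corollary 3.2.** *Let $\pi,\theta$ be as in Theorem 3.1, and let $F^\star$ be any task (2.1).*

*(a) For any input distribution on $\mathcal S$, linear programming on the gradient features of $O\big((D\log\frac1\delta+\log\frac1{\delta'})/\delta\big)$ labeled examples gives error at most $\delta$ with probability $1-\delta'$.*

*(b) Suppose $\mathcal S$ is finite. There are a step size and a number of steps such that, for all small enough $\kappa>0$, gradient descent on the population logistic loss of the network (2.2) classifies every $x\in\mathcal S$ correctly.*

The proof rests on a general fact about fitting one smooth family of functions with another.

**Proposition 3.3.** *Let $U\subseteq\mathbb R^D$ and $V\subseteq\mathbb R^n$ be open. For $x$ in a countable set, let $F_x:U\to\mathbb R$ and $g_x:V\to\mathbb R$ be $C^\infty$. For almost every $\varphi\in V$ and every $\theta$ with $F_x(\theta)=g_x(\varphi)$ for all $x$, some matrix $M$ satisfies $M^\top\nabla F_x(\theta)=\nabla g_x(\varphi)$ for all $x$.*

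We apply this with $\varphi$ equal to the log-prior, for which $\nabla g_x$ is the posterior. The set of exact pairs $(\theta,\varphi)$ need not be a manifold. The proof covers it by countably many manifolds and applies Sard's theorem to each. Details are in Section A.

When $\mathcal S$ is finite, ReLU networks are also covered. Their weight space splits into finitely many analytic cells on which all scores are analytic [5]. The theorem applies to each cell, with the gradient taken along that cell.

### 3.1 Recovery from a single output

The head tuning argument of [24] uses a masked token that is conditionally independent of the input given $H$. Its emission matrix must have rank $n$. For finetuning, one generic row suffices.

**Theorem 3.4.** *Fix the joint law of $(H,X)$. Let $Z$ be a binary token with $\Pr(Z=1\mid H,X)=\omega_H$, and let $G_\theta(x)$ be a smooth scalar output of a network. For almost every $\omega\in(0,1)^n$ and every $\theta$ with $G_\theta(x)=\Pr(Z=1\mid X=x)$ on $\mathcal S$, there is a matrix $M$ with $P_\pi[H\mid x]=M^\top\nabla_\theta G_\theta(x)$ on $\mathcal S$.*

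## 4 Analysis for imperfectly pretrained wide networks

Theorem 3.1 gives no bound on $M$ and does not tolerate error. We now address both points for causal models on $\mathcal X^T$.

**Architecture.** A *branch* with parameters $a$ assigns a logit $f(a)(c,z)\in[-B,B]$ to each context $c$ of length less than $T$ and each token $z$, where $B\ge1$. The map $f$ can be any measurable map, so a branch may be one neuron or a deep transformer. The network $\theta=(a_1,\dots,a_m)$ has logits
$$\psi_\theta=\frac1m\sum_{j=1}^mf(a_j).$$
For logits $\psi$, let $q_\psi(\cdot\mid c)$ be the softmax of $\psi(c,\cdot)$, and let $Q_\psi$ be the resulting law of texts.

**Pretraining.** Let $L_P(\psi)=-\mathbb E_{P}\log Q_\psi(X)$, and let $\rho_0$ be the initialization law of a branch. A randomized pretraining algorithm returns $\theta\sim\nu$. Its regularized loss is
$$\mathcal F_P(\nu)=\mathbb E_{\theta\sim\nu}L_P(\psi_\theta)+\frac\lambda m\,\mathrm{KL}(\nu\,\|\,\rho_0^{\otimes m}).$$
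The minimizer is the Gibbs law, proportional to $e^{-mL_P(\psi_\theta)/\lambda}\rho_0^{\otimes m}$. For Gaussian $\rho_0$ and smooth branches, this is the stationary law of noisy gradient flow with weight decay.

Fix $0<\lambda\le\varepsilon\le1$ and $\sigma>0$. Throughout this section,
$$\xi=\frac{\lambda^3}{T^3B^6},\qquad m\ge\frac{TB^2\log(2d)}{\xi},\qquad \Gamma=\frac{\varepsilon}{\sigma^2}+\sqrt\varepsilon+\frac{B^2\varepsilon^2}{\lambda}.$$

**Assumption 4.1** (Successful pretraining on $P$). $\ \mathcal F_P(\nu)\le\mathrm{Ent}(P)+\varepsilon\ $ and $\ \mathcal F_P(\nu)\le\inf\mathcal F_P+\xi$.

The assumption can be met with a finite corpus whenever the architecture models the text well.

**Proposition 4.2.** *Suppose some law $\rho$ has $\mathrm{KL}(\rho\|\rho_0)\le C$, where $C\ge1$, and $\mathrm{KL}(P\,\|\,Q_{\mathbb E_\rho f})\le\varepsilon/4$. Set $\lambda=\varepsilon/(4C)$. Then the Gibbs law satisfies Assumption 4.1. So does the algorithm that draws at least $mT^2(2B+\log d)^2/(\lambda\xi)$ texts from $P$ and samples from the Gibbs law of their empirical loss.*

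**Finetuning.** We tune only the output scale of each branch, replacing $f(a_j)$ by $(1+\kappa\alpha_j)f(a_j)$. The linearization of (2.2) is
$$s(x)=b+\frac1m\sum_j\alpha_j\phi_j(x),\qquad 
\phi_j(x)=\sum_{i=1}^T\Big[f(a_j)(x_{<i},x_i)-\mathbb E_{z\sim q_{\psi_\theta}(\cdot\mid x_{<i})}f(a_j)(x_{<i},z)\Big].$$
We call such an $s$ a *linearized predictor* and put $\|s\|^2=b^2+\frac1m\sum_j\alpha_j^2$. The features $\phi_j$ come from one forward pass.

*SGD finetuning* with step size $\gamma$ starts at zero and makes one pass over $N$ independent examples $(x,y)$ with $y\in\{0,1\}$. It uses the update
$$(b,\alpha)\leftarrow(b,\alpha)-\gamma\,\big(\mathrm{clip}(s(x))-y\big)\,(1,\phi(x))$$
and returns $\widehat\eta=\mathrm{clip}(\bar s)$, where $\bar s$ is the average iterate.

### 4.1 Guarantees for finetuning

Let $P^{(0)},P^{(1)}$ be any two laws on $\mathcal X^T$. If class 1 has proportion $t$, the unlabeled text and the class posterior are
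$$P_t=(1-t)P^{(0)}+tP^{(1)},\qquad \eta_t(x)=tP^{(1)}(x)/P_t(x).$$

**Theorem 4.3.** *Let $J=[t_0-2\sigma,t_0+2\sigma]\subseteq[\frac14,\frac34]$, and suppose $\nu_t$ satisfies Assumption 4.1 on $P_t$ for each $t\in J$. Draw $t$ uniformly from $[t_0-\sigma,t_0+\sigma]$, and then draw $\theta\sim\nu_t$ and $X\sim P_t$ independently.*

*(a) There is a linearized predictor $s$, depending on $t$ and $\theta$, with*
$$\mathbb E|s(X)-\eta_t(X)|\lesssim\sqrt\Gamma,\qquad \mathbb E\|s\|^2\lesssim\Gamma/\lambda.$$

*(b) SGD finetuning with $\gamma=\sqrt\Gamma/(TB)^2$ on $N\ge T^2B^2/\lambda$ labeled examples from the same mixture achieves*
$$\mathbb E\big(\widehat\eta(X)-\eta_t(X)\big)^2\lesssim\sqrt\Gamma.$$

Only one network is pretrained, and it sees no labels. In the setting of Proposition 4.2, the error is $O(\delta)$ when
$$\varepsilon=\min\{\sigma^2\delta^2,\ \delta^4,\ \delta^2/(B^2C)\}.$$
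The width, corpus size and number of labels are then polynomial in $T,B,C,\log d,1/\sigma$ and $1/\delta$. We have not optimized the exponents. By continuity and bounded convergence, (b) also holds for the network (2.2) itself when $\kappa$ is small enough.

Every task (2.1) with $\mu\ne0$ fits this setting. Define a label by $\Pr(Y=1\mid H,X)=\frac12+\mu_H/(8\|\mu\|_\infty)$. Then $P_t$ is the original generative model with a different prior, and $F^\star$ is a threshold of $\eta_t$. This perturbation depends on the task. The next theorem uses one that does not.

**Theorem 4.4.** *Take any latent variable model on $\mathcal X^T$, and let $\sigma\le1/8$. For $\zeta\in[-2\sigma,2\sigma]^n$, define the prior $\pi^\zeta_h=\pi_h(1+\zeta_h-\pi^\top\zeta)$, and suppose $\nu_\zeta$ satisfies Assumption 4.1 on $P_{\pi^\zeta}$. Draw $\zeta$ uniformly from $[-\sigma,\sigma]^n$, and then $\theta\sim\nu_\zeta$ and $X\sim P_{\pi^\zeta}$. There is a vector $\mathbf s$ of $n$ linearized predictors with*
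$$\mathbb E\big\|\mathbf s(X)-P_{\pi^\zeta}[H\mid X]\big\|_1\lesssim n\sqrt\Gamma.$$
*For every label with $\Pr(Y=1\mid H,X)=\mu_H$, SGD finetuning with $\gamma=n\sqrt\Gamma/(TB)^2$ and $N\ge T^2B^2/\lambda$ estimates $\Pr(Y=1\mid X)$ with expected squared error $\lesssim n\sqrt\Gamma$.*

Both theorems follow from a statement about the score of an affine family.

**Proposition 4.5.** *Let $P_t$ be affine in $t\in J=[t_0-2\sigma,t_0+2\sigma]$, with derivative satisfying $|\dot P|\le4P_t$. Suppose $\nu_t$ satisfies Assumption 4.1 on $P_t$ for each $t\in J$, and draw $t,\theta,X$ as in Theorem 4.3. There is a linearized predictor with*
$$\mathbb E\big|s(X)-\dot P(X)/P_t(X)\big|\lesssim\sqrt\Gamma,\qquad \mathbb E\|s\|^2\lesssim\Gamma/\lambda.$$

The idea is to follow the infinite-width optimum as $t$ changes. Its derivative reweights the existing branches, so it is a finetuning update. Let $E(t)$ be the optimal regularized loss minus $\mathrm{Ent}(P_t)$. Up to constants and small error terms, we show that
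$$(\text{error of this update})^2+\lambda\,(\text{norm of this update})^2\ \le\ E''(t).$$
Since $E$ stays in $[0,\varepsilon]$ on $J$, a smooth average of $E''$ is $O(\varepsilon/\sigma^2)$. The full proof is in Section B.

## 5 Separations

One family of examples shows what the pretrained weights contribute. Tokens are $\pm1$, and a text is $(c,z)$ with $c$ uniform in $\{\pm1\}^{T-1}$. A key $k$ of at most $T$ bits selects functions $\chi_k(c)\in\{\pm1\}$ and $g_k(c)\in[-\frac14,\frac14]$. In class $y$, the last token has mean
$$\mathbb E[z\mid c,y]=g_k(c)+(y-\tfrac12)\chi_k(c). \tag{5.1}$$
For each such family, Section C gives one architecture that satisfies the hypothesis of Proposition 4.2 for all keys, with $B=1$ and $C=T+\log(1/\varepsilon)$. Thus Theorem 4.3 gives error $\delta$ with width, norm and number of labels polynomial in $T,1/\sigma$ and $1/\delta$.

**With and without pretraining.** Let $g_k=0$ and $\chi_k(c)=\prod_{i\in k}c_i$, where $k$ is a uniformly random subset of $[T-1]$. This is an HMM with $O(T)$ states.

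**Proposition 5.1.** *For any width, any $t\in[\frac14,\frac34]$ and any weights independent of $k$, linearized predictors of norm at most $A$ have $\mathbb E|s(X)-\eta_t(X)|\ge\frac3{32}-3ATB\,2^{-T/2}$. The predictor may depend on $k$.*

**Finetuning vs. black-box adaptation.** Now let $(\chi_k,g_k)$ be a pseudorandom function secure against polynomial-size circuits, with $g_k$ ranging over the multiples of $2^{-T}$ in $[-\frac14,\frac14)$. Such functions exist if one-way functions secure against these circuits exist [9].

**Proposition 5.2.** *Let $|t-\frac12|\le\frac1{100}$. There is a language model, within $2^{-T}$ of $P_t$ in every next-token probability, with the following property. For large $T$, every polynomial-size circuit with oracle access to it and polynomially many labeled examples estimates $\eta_t$ with squared error at least $1/200$, on average over $k$.*

This covers all efficient heads on the output probabilities, discrete prompts and adaptive queries. Pretraining is itself computationally hard in this example, so the separation concerns adaptation once pretraining is done.

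**Necessity of the hypotheses.** In the parity example at $t=\frac12$, the text is uniform. A constant network is exact there and has zero gradient, so some priors must be excluded.

Next, fix the key and consider the one-parameter model $P_{t(\theta)}$, where $t(\theta)$ is a smooth staircase with fine, flat steps. It approximates every $P_t$ as well as we like at weights with zero gradient. Hence a small loss alone cannot give a guarantee that is uniform over architectures.

## 6 Conclusion

For a generic prior, any exact smooth language model has the latent posterior in the span of its gradient features and a constant. For wide networks near the regularized optimum, the same holds approximately, with polynomial bounds. Neither result needs the non-degeneracy conditions used for head and prompt tuning.

Two limitations remain. The quantitative result uses convexity in the law of the branches, and it is open whether training a single deep network has the same effect. Also, our label bounds are for an efficient convex procedure. We do not claim that they beat computationally unbounded learning from scratch.

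## A Proofs for Section 3

**Proof of Proposition 3.3.** Put $\Phi_x(\theta,\varphi)=F_x(\theta)-g_x(\varphi)$. For a finite set $I$ of indices, possibly empty, let $\mathcal M_I\subseteq U\times V$ be the set where the functions $\{\Phi_x\}_{x\in I}$ vanish and have linearly independent gradients. This is a smooth manifold, and its tangent space is the orthogonal complement of those gradients.

By Sard's theorem [20], the critical values of the projection $\mathcal M_I\to V$ form a null set. Let $\mathcal N$ be the union of these countably many null sets.

Take $\varphi\notin\mathcal N$ and any $\theta$ at which all $\Phi_x$ vanish. Choose $I$ so that $\{\nabla\Phi_x(\theta,\varphi)\}_{x\in I}$ is a basis for the span of all the gradients at this point. Then $(\theta,\varphi)\in\mathcal M_I$, and the projection has surjective differential there. So for each coordinate vector $e_h$, there is a tangent vector of the form $(w_h,e_h)$.

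This vector is orthogonal to the gradients indexed by $I$, and hence to all the gradients. That is, $w_h^\top\nabla F_x(\theta)=\partial_hg_x(\varphi)$ for every $x$. Take the $w_h$ as the columns of $M$. ∎

**Proof of Theorem 3.1.** Apply Proposition 3.3 on $\Theta\times\mathbb R$ to
$$F_x(\theta,b)=S_\theta(x)+b,\qquad g_x(\varphi)=\log\sum_he^{\varphi_h}P^{(h)}(x).$$
At $\varphi=\log\pi+r\mathbf 1$, we have $g_x=\log P_\pi(x)+r$ and $\nabla g_x=P_\pi[H\mid x]$.

The map $(\pi,r)\mapsto\log\pi+r\mathbf 1$ is a diffeomorphism onto $\mathbb R^n$. By Fubini's theorem, for almost every $\pi$ there is an $r$ for which $\varphi$ is not exceptional. If $\theta$ is exact for such a $\pi$, then some $b$ gives $F_x(\theta,b)=g_x(\varphi)$ on $\mathcal S$. Since $\nabla F_x=(\nabla S_\theta(x),1)$, the proposition gives the claim. ∎

**Proof of Corollary 3.2.** By Theorem 3.1, $F^\star$ is an affine halfspace in $D$ features. Part (a) is then the VC bound for consistent halfspaces [2].

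For (b), finiteness of $\mathcal S$ lets us raise the bias slightly so that the separation is strict. At $\kappa=0$, the logistic loss is convex and smooth with infimum zero. With a small step size, gradient descent therefore brings it below $\min_xP_\pi(x)\log2$ in finitely many steps. At that point every input has the correct strict sign.

Finally, $s_\kappa(x)=b+\int_0^1w^\top\nabla S_{\theta+r\kappa w}(x)\,dr$ is smooth in $(\kappa,w,b)$ on a neighborhood of $\{\kappa=0\}$. The finitely many iterates are thus continuous at $\kappa=0$, and the strict signs persist for small $\kappa$. ∎

**Proof of Theorem 3.4.** Apply Proposition 3.3 to $F_x(\theta)=G_\theta(x)$ and $g_x(\omega)=\omega^\top P_\pi[H\mid x]$. ∎

## B Proofs for Section 4

In Sections B.1–B.3 we work in the setting of Proposition 4.5 and write $L_t=L_{P_t}$ and $\mathcal F_t=\mathcal F_{P_t}$. We may assume $\Gamma\le1$, since otherwise $s=0$ proves the proposition. A dot over a symbol denotes a derivative in $t$. Logits lie in a finite-dimensional space, whose standard inner product we write as $y\cdot\psi$.

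### B.1 The infinite-width optimum

Let $\Lambda(y)=\log\mathbb E_{\rho_0}e^{y\cdot f(a)}$. The tilted law $\rho^y\propto e^{y\cdot f}\rho_0$ gives $f$ mean $\nabla\Lambda(y)$ and covariance $\nabla^2\Lambda(y)$.

**Lemma B.1.** *The equation*
$$\lambda y+\nabla L_t(\nabla\Lambda(y))=0 \tag{B.1}$$
*has a unique solution $y_t$, which is smooth in $t$. Put $\rho=\rho^{y_t}$, $\psi=\nabla\Lambda(y_t)$ and $F(t)=L_t(\psi)+\lambda\mathrm{KL}(\rho\|\rho_0)$. Then for every $\nu$,*
$$\mathcal F_t(\nu)\ge F(t)+\frac\lambda m\mathrm{KL}(\nu\|\rho^{\otimes m}),\qquad\text{and}\qquad \inf\mathcal F_t\le F(t)+\frac{TB^2}{2m}. \tag{B.2}$$

*Proof.* Since $\nabla L_t$ is bounded, Brouwer's theorem gives a solution. Let $y,y'$ be solutions with means $\psi,\psi'$. Convexity of $L_t$ gives $(y-y')\cdot(\psi-\psi')\le0$. This quantity is the symmetrized KL divergence between $\rho^y$ and $\rho^{y'}$. Hence $\psi=\psi'$, and (B.1) gives $y=y'$.

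The Jacobian $\lambda I+\nabla^2L_t\nabla^2\Lambda$ is invertible, because a product of two positive semidefinite matrices has nonnegative eigenvalues. Smoothness follows from the implicit function theorem.

Changing the reference measure and using $\lambda y_t=-\nabla L_t(\psi)$ gives
$$\mathcal F_t(\nu)-F(t)=\mathbb E_\nu\big[L_t(\psi_\theta)-L_t(\psi)-\nabla L_t(\psi)\cdot(\psi_\theta-\psi)\big]+\frac\lambda m\mathrm{KL}(\nu\|\rho^{\otimes m}).$$
The bracket is nonnegative, which proves the first inequality.

For the second, take any $P$ and any branch law $\rho'$ with mean logits $\psi'$. Draw the branches independently from $\rho'$, and let $P(c)$ be the probability of the prefix $c$. The linear part of the loss has mean zero, so Jensen's inequality and Hoeffding's lemma give
$$\mathbb EL_P(\psi_\theta)-L_P(\psi')=\sum_cP(c)\,\mathbb E\log\sum_zq_{\psi'}(z\mid c)e^{(\psi_\theta-\psi')(c,z)}\le\frac{TB^2}{2m}. \tag{B.3}$$
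Here we used $\sum_cP(c)=T$. Now take $\rho'=\rho$. ∎

By (B.2) and Assumption 4.1, the excess loss satisfies
$$E(t):=F(t)-\mathrm{Ent}(P_t)=\mathrm{KL}(P_t\|Q_\psi)+\lambda\mathrm{KL}(\rho\|\rho_0)\in[0,\varepsilon]. \tag{B.4}$$

### B.2 Curvature controls finetuning

Fix $t$, and discard contexts of probability zero. Let $p(z\mid c)$ be the next-token law of $P_t$, and let $q=q_\psi$. For functions of $(c,z)$, define
$$\langle h,h'\rangle=\sum_cP_t(c)\sum_zq(z\mid c)\,h(c,z)h'(c,z),\qquad \widetilde h(c,z)=h(c,z)-\sum_{z'}q(z'\mid c)h(c,z').$$
Let $\|h\|$ be the norm of this inner product.

*The target.* For a prefix $c$, put $v(c)=\dot P(c)/P_t(c)$, with $v(c)=0$ if $P_t(c)=0$. Define $v_+(c,z)=v(cz)$ and $\Delta(c,z)=v(cz)-v(c)$. Then $|v|\le4$, $|\Delta|\le8$ and $\sum_zp\Delta=0$. Thus $v(X)=\sum_i\Delta(X_{<i},X_i)$ is a sum of martingale differences, and
$$\mathcal I:=-\frac{d^2}{dt^2}\mathrm{Ent}(P_t)=\mathbb E\,v(X)^2=\langle p/q,\Delta^2\rangle\le16. \tag{B.5}$$

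*The update.* Put $w(a)=\dot y\cdot(f(a)-\psi)$ and $u=\widetilde{\dot\psi}$. Since $\dot\psi=\nabla^2\Lambda\,\dot y$, we have
$$\dot\psi=\mathbb E_\rho[wf],\qquad \|w\|_\rho^2:=\mathbb E_\rho w^2=\dot y\cdot\dot\psi,\qquad |u|\le2B\|w\|_\rho.$$
The quantity we will bound is
$$K(t)=\|u-\Delta\|^2+\lambda\|w\|_\rho^2+\varepsilon.$$

*The pretraining error.* The ratio $R=p/q-1$ may be very large, so we split it into $R_1=\min(R,1)$ and $R_2=(R-1)_+$. For $R\ge-1$, the standard Bernstein-type inequality gives
$$(1+R)\log(1+R)-R\ \ge\ \frac{R^2}{2+2R/3}\ \ge\ \frac38\big(R_1^2+R_2\big).$$
The chain rule for KL divergence and (B.4) therefore give
$$\|R_1\|^2+\langle R_2,1\rangle\le3\varepsilon. \tag{B.6}$$
Also, $\|\Delta\|^2-\mathcal I=-\langle R_1+R_2,\Delta^2\rangle\le8\|R_1\|\|\Delta\|$. Hence
$$\|\Delta\|\le\sqrt{\mathcal I}+8\sqrt{3\varepsilon}. \tag{B.7}$$

**Lemma B.2.** *For $t$ uniform on $[t_0-\sigma,t_0+\sigma]$, we have $\mathbb EK(t)\lesssim\Gamma$. For every $t$, we have $\|w\|_\infty\lesssim B\sqrt{TK(t)}/\lambda$.*

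*Proof.* Since $L_t(\psi)=-\sum_{c,z}P_t(cz)\log q_\psi(z\mid c)$, direct differentiation gives
$$h\cdot\nabla^2L_t(\psi)h'=\langle\widetilde h,\widetilde{h'}\rangle,\qquad -\nabla\dot L(\psi)\cdot h=\big\langle (p/q)v_+,\widetilde h\big\rangle=\langle r,\widetilde h\rangle,$$
where $r=\Delta+Rv_+$. The last equality holds because $r$ differs from $(p/q)v_+$ by a function of $c$ alone. Differentiating (B.1) in $t$ now gives
$$\lambda\,\dot y\cdot h=\langle r-u,\widetilde h\rangle\qquad\text{for all }h. \tag{B.8}$$

We have $F=L_t(\psi)+\lambda(y\cdot\psi-\Lambda(y))$, so (B.1) gives $F'=\dot L(\psi)$. As $L_t$ is affine in $t$, it follows that $F''=\nabla\dot L(\psi)\cdot\dot\psi$. Taking $h=\dot\psi$ in (B.8), we obtain
$$-F''=\langle r,u\rangle=\|u\|^2+\lambda\|w\|_\rho^2.$$
Put $r_1=\Delta+R_1v_+$. Expanding the square gives the identity
$$\|u-r_1\|^2+\lambda\|w\|_\rho^2=F''+\|r_1\|^2+2\langle R_2v_+,u\rangle. \tag{B.9}$$

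By (B.5)–(B.7), $\|r_1\|^2\le\mathcal I+O(\sqrt\varepsilon)$ and $F''+\mathcal I=E''$. The regularizer absorbs the last term of (B.9):
$$2\langle R_2v_+,u\rangle\le48B\varepsilon\|w\|_\rho\le\frac\lambda2\|w\|_\rho^2+\frac{1152B^2\varepsilon^2}{\lambda}.$$
Since $\|u-\Delta\|^2\le2\|u-r_1\|^2+96\varepsilon$, we conclude that
$$0\le K(t)\le2E''(t)+O\big(\sqrt\varepsilon+B^2\varepsilon^2/\lambda\big). \tag{B.10}$$

Let $\omega(t)=\big(1-(t-t_0)^2/(4\sigma^2)\big)^2$. Both $\omega$ and $\omega'$ vanish at the ends of $J$. Moreover, $|\omega''|\le2/\sigma^2$ on $J$, and $\omega\ge9/16$ on its middle half. Integrating by parts twice and using (B.4),
$$\int_J\omega E''=\int_J\omega''E\le8\varepsilon/\sigma.$$
Multiplying (B.10) by $\omega/(2\sigma)$ and integrating proves the first claim.

For the second claim, take $h=f(a)-\psi$ in (B.8). Then $\|\widetilde h\|\le2B\sqrt T$ and $|\widetilde h|\le4B$, so
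$$\lambda|w(a)|\le2B\sqrt T\,\big(\|u-\Delta\|+4\sqrt{3\varepsilon}\big)+48B\varepsilon\lesssim B\sqrt{TK(t)}.\qquad∎$$

The next lemma passes from tokens to whole texts without losing a factor of $T$.

**Lemma B.3.** *Let $U(x)=\sum_iu(x_{<i},x_i)$. Then $\mathbb E_{P_t}|U(X)-v(X)|\lesssim\sqrt{K(t)}$.*

*Proof.* Put $e=u-\Delta$ and $e'=e\min(1,q/p)$. At each context,
$$\sum_zp\,e'^2\le\sum_zq\,e^2,\qquad \sum_zp\,|e-e'|=\sum_z(p-q)_+|e|,\qquad \sum_zp\,e'=\sum_z(p-q)\Delta-\sum_z(q-p)_+e.$$
The last identity uses $\sum_zqu=\sum_zp\Delta=0$.

Split $U-v=\sum_ie(X_{<i},X_i)$ into the martingale part of $e'$, the conditional means of $e'$, and the terms $e-e'$. The martingale has second moment at most $\|e\|^2$. Bounding the other two parts in absolute value and using (B.6),
$$\begin{aligned}\mathbb E|U-v|&\le\|e\|+\big\langle|R_1|+R_2,\ |e|+|\Delta|\big\rangle\\&\le\|e\|+\sqrt{3\varepsilon}\,(\|e\|+\|\Delta\|)+3\varepsilon\,(2B\|w\|_\rho+16).\end{aligned}$$
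Finally, $\|\Delta\|\lesssim1$ by (B.7), and $B\varepsilon\|w\|_\rho\le\sqrt{\Gamma K(t)}\le\sqrt{K(t)}$. ∎

### B.3 Proof of Proposition 4.5

Fix $t$. Assumption 4.1, (B.2) and the bound on $m$ give
$$\mathrm{KL}(\nu_t\|\rho^{\otimes m})+\log(2d)\le3m\xi/\lambda.$$
Take at most $d$ functions $h_l(a)$ bounded by $A$, and let $W=\max_l|\frac1m\sum_jh_l(a_j)-\mathbb E_\rho h_l|$. The Donsker–Varadhan inequality and Hoeffding's lemma give, for every $\beta>0$,
$$\beta\,\mathbb E_{\nu_t}W\le\mathrm{KL}(\nu_t\|\rho^{\otimes m})+\log(2d)+\frac{\beta^2A^2}{2m}.$$
Optimizing over $\beta$ yields
$$\mathbb E_{\nu_t}W\le A\tau,\qquad \tau:=\sqrt{6\xi/\lambda}=\frac{\sqrt6\,\lambda}{T^{3/2}B^3}. \tag{B.11}$$

Choose $b=0$ and $\alpha_j=w(a_j)$. Applying (B.11) to $w^2$ and using Lemma B.2,
$$\mathbb E_{\nu_t}\|s\|^2\le\|w\|_\rho^2+\tau\|w\|_\infty^2\lesssim K(t)/\lambda.$$

Let $\widehat\psi=\frac1m\sum_jw(a_j)f(a_j)$. A position with context $c$ and token $z$ contributes the following to $s(x)-U(x)$:
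$$\widetilde{(\widehat\psi-\dot\psi)}(c,z)+\sum_{z'}\big(q-q_{\psi_\theta}\big)(z'\mid c)\,\widehat\psi(c,z').$$
By (B.11), the first term has expected absolute value at most $2B\|w\|_\infty\tau$. Softmax is 1-Lipschitz from $\ell_\infty$ to $\ell_1$, and $|\widehat\psi|\le B\|w\|_\infty$. So (B.11), applied to the $d$ logits at $c$, bounds the expected absolute value of the second term by $B^2\|w\|_\infty\tau$.

Summing over positions, for every $x$ in the support of $P_t$,
$$\mathbb E_{\nu_t}|s(x)-U(x)|\le3TB^2\|w\|_\infty\tau\lesssim\sqrt{K(t)}.$$
Add the bound of Lemma B.3 and average over $t$. Jensen's inequality and Lemma B.2 complete the proof. ∎

### B.4 Proofs of the main statements

**Lemma B.4.** *Let $\eta(x)=\Pr(Y=1\mid X=x)$. Suppose a linearized predictor $s^\star$, independent of the labeled sample, has $\mathbb E|s^\star-\eta|\lesssim\delta$ and $\mathbb E\|s^\star\|^2\lesssim\delta^2/\lambda$. Then SGD finetuning with $\gamma=\delta/(TB)^2$ and $N\ge T^2B^2/\lambda$ has $\mathbb E(\widehat\eta-\eta)^2\lesssim\delta$.*

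*Proof.* The update is SGD on the convex matching loss $\ell(s,y)=\int_0^s(\mathrm{clip}(r)-y)\,dr$ of [1], in the coordinates $(b,\alpha/\sqrt m)$. Since $|\phi_j|\le2TB$, the gradients have squared norm at most $5T^2B^2$. The usual bound for averaged SGD gives
$$\mathbb E\ell(\bar s(X),Y)-\mathbb E\ell(s^\star(X),Y)\le\frac{\mathbb E\|s^\star\|^2}{2\gamma N}+\frac{5\gamma T^2B^2}{2}\lesssim\delta.$$
Given $X$, the excess loss of a prediction $s$ over $\eta$ is $\int_\eta^s(\mathrm{clip}(r)-\eta)\,dr$. This lies between $\frac12(\mathrm{clip}(s)-\eta)^2$ and $|s-\eta|$. Use the lower bound for $\bar s$ and the upper bound for $s^\star$. ∎

**Proof of Theorem 4.3.** Here $v=\dot P/P_t=(\eta_t-t)/(t(1-t))$, so $|v|\le4$. Let $s$ come from Proposition 4.5. Then $t+t(1-t)s$ satisfies (a); its bias is harmless because $\Gamma/\lambda\ge1$. Lemma B.4 gives (b). ∎

**Proof of Theorem 4.4.** Write $p_h(x)=P_\pi[H\mid x]_h$ and $k_h=1+\zeta_h-\pi^\top\zeta\in[\frac12,\frac32]$. Then $P_{\pi^\zeta}=A\,P_\pi$, where
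$$A(x)=\sum_hk_hp_h(x)=1+\zeta^\top(p(x)-\pi)\ge\tfrac12.$$
With the other coordinates fixed, this family is affine in $\zeta_h$. Its score is $v_h=(p_h-\pi_h)/A$, which is bounded by 2. Proposition 4.5 gives predictors $s_h$ with $\mathbb E|s_h-v_h|\lesssim\sqrt\Gamma$ and $\mathbb E\|s_h\|^2\lesssim\Gamma/\lambda$.

Since $1/A=1-\sum_l\zeta_lv_l$, we have
$$P_{\pi^\zeta}[H\mid x]_h=\frac{k_hp_h}{A}=k_h\Big(v_h+\pi_h\Big(1-\sum_l\zeta_lv_l\Big)\Big).$$
Define $\mathbf s$ by replacing each $v_l$ with $s_l$ in this formula. As $\sum_hk_h\pi_h=1$, its $\ell_1$ error is at most $2\sum_h|s_h-v_h|$. This proves the first claim.

For $\mu\in[0,1]^n$, we have $\|\mu^\top\mathbf s\|\le1+2\sum_h\|s_h\|$. Apply Lemma B.4 with $\delta=n\sqrt\Gamma$. ∎

**Proof of Proposition 4.2.** By (B.3),
$$\inf\mathcal F_P\le\mathrm{Ent}(P)+\varepsilon/4+TB^2/(2m)+\lambda C.$$
Also, $TB^2/(2m)\le\xi\le\varepsilon/4$. So the second condition of Assumption 4.1 implies the first, and the Gibbs law satisfies both.

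For a finite corpus we use the following bound [25]. With losses in $[0,\ell]$, inverse temperature $\beta$ and $N'$ samples, the Gibbs algorithm has expected generalization gap at most $\beta\ell^2/(2N')$. Here $\beta=m/\lambda$ and $\ell=T(2B+\log d)$, so the gap is at most $\xi$.

The empirical Gibbs law minimizes the empirical version of $\mathcal F_P$, and the expected value of that minimum is at most $\inf\mathcal F_P$. Its expected population objective is therefore at most $\inf\mathcal F_P+\xi$. By convexity of $\mathcal F_P$, the same bound holds for the law of $\theta$ averaged over the corpus. ∎

## C Proofs for Section 5

**The architecture.** Let a branch be $a=(k,r)$, with $k$ a uniform key and $r$ uniform on $[\frac14,\frac34]$. Its logit at the last position is $z\operatorname{artanh}\big(g_k(c)+(r-\frac12)\chi_k(c)\big)$, and its other logits are zero. The logits are bounded by 1 and are $\frac43$-Lipschitz in $r$.

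Let $\rho$ use the true key and draw $r$ uniformly from a subinterval of length $\sqrt\varepsilon/2$ containing $t$. Then $\mathrm{KL}(\rho\|\rho_0)\le T+\log(1/\varepsilon)$. The mean logits are within $\frac23\sqrt\varepsilon$ of those of $P_t$, so $\mathrm{KL}(P_t\|Q_{\mathbb E_\rho f})\le\frac12\cdot\frac49\varepsilon\le\varepsilon/4$.

Both lower bounds use the following consequence of (5.1), valid for $t\in[\frac14,\frac34]$:
$$z\chi_k(c)\,\big(\eta_t(c,z)-t\big)=\frac{t(1-t)}{1+z\big(g_k(c)+(t-\frac12)\chi_k(c)\big)}\ge\frac18. \tag{C.1}$$

**Proof of Proposition 5.1.** Let $\mathbb E_0$ denote expectation over uniform texts. By (C.1) and the Cauchy–Schwarz inequality,
$$\mathbb E_0|s-\eta_t|\ \ge\ \frac18-\big|\mathbb E_0[s\,z\chi_k]\big|\ \ge\ \frac18-A\Big(\frac1m\sum_j\mathbb E_0[\phi_j\,z\chi_k]^2\Big)^{1/2}.$$
The $2^{T-1}$ functions $z\chi_k$ are orthonormal, and $|\phi_j|\le2TB$. By Bessel's and Jensen's inequalities, the square root averages over $k$ to at most $2TB\,2^{-(T-1)/2}$. Since $P_t$ is at least $\frac34$ times the uniform law, the claim follows. ∎

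**Proof of Proposition 5.2.** Round $t$ toward $\frac12$ to a multiple $t'$ of $2^{-T}$, and let the language model be $P_{t'}$. Replacing $t$ by $t'$ in the law of the labeled examples and the test text changes their joint law by $o(1)$ in total variation.

Turn the circuit's estimate $\widehat\eta$ at a test text $(c,z)$ into the guess $z\,\mathrm{sign}(\widehat\eta-t)$ for $\chi_k(c)$. A polynomial-size circuit with oracle access to $(\chi_k,g_k)$ can simulate the whole experiment and check the guess. Replacing this pair by a truly random function $(\chi,g)$ therefore changes the probability of a wrong guess by $o(1)$.

With probability $1-o(1)$, the test context $c$ appears in no labeled example. In that case, the circuit's view depends on $(\chi(c),g(c))$ only through $g(c)+(t'-\frac12)\chi(c)$. The two laws of this number, given $\chi(c)=\pm1$, are at total variation distance $4|t'-\frac12|\le0.04$. So the guess is wrong with probability at least $0.48-o(1)$.

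By (C.1), a wrong guess forces $|\widehat\eta-\eta_t|\ge\frac18$. The expected squared error is thus at least $(0.48-o(1))/64$, which exceeds $1/200$ for large $T$. ∎
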